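# Limits of Discrete Convex Analysis: No Polynomial-Size Formulation of Perfect Matching

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether nonbipartite matching can be expressed within discrete convex analysis once auxiliary variables are allowed. A formulation may use linear equations and inequality constraints on arbitrary polyhedral M-convex and L-convex functions of affine expressions. Each function is charged only for its number of variables, however complicated it is. We prove that every exact formulation of the perfect matching polytope has superpolynomial size. More precisely, in a formulation on $n$ vertices, constraints of these kinds with polynomial total size account on average for only $O(1/n)$ of the slack of a balanced odd cut with three matching edges. Combined with a lower bound on positive semidefinite rank from a recent preprint, this shows that the size remains superpolynomial when semidefinite constraints are also allowed. We do not obtain an explicit growth rate.

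**Keywords:** discrete convex analysis, M-convex function, L-convex function, perfect matching, extended formulation, semidefinite programming

# Part I: Sets

## 1 Introduction

Matroid intersection and nonbipartite matching are the two basic well-solved models of combinatorial optimization [4]. Murota [17] developed the first into a general theory, with two conjugate classes of functions and a Lagrange duality for the problem

$$\text{Minimize } f(x) \quad\text{subject to}\quad x\in B, \tag{1.1}$$

where $f$ is M-convex and $B$ is an integral base set. Many problems enter this theory only after a change of variables. It is therefore natural to ask whether matching does so too. We show that it does not, even under generous rules for combining the functions of the theory.

Let $f:\mathbf R^U\to\mathbf R\cup\{+\infty\}$ be a proper polyhedral convex function. Its *cells* are its effective domain and the nonempty sets $\operatorname{argmin}(f-\langle p,\cdot\rangle)$, $p\in\mathbf R^U$. We call $f$ *M-convex* if every cell is a base polyhedron. We call it *L-convex* if every cell is defined by inequalities $x(v)-x(u)\le\gamma(u,v)$. These classes contain the polyhedral M- and L-convex functions of [18]. They also contain the convex extensions of the functions of [17] whose domains are bounded, modulo $\mathbf 1$ in the L-convex case [17, Theorems 4.11 and 4.16–4.20]. For unbounded domains see Remark 7.1.

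A *discrete convex formulation* of a polytope $P$ is a representation

$$P=\pi\bigl(\{z\in Z\mid f_i(L_i(z))\le l_i(z)\ \ (i=1,\dots,t)\}\bigr). \tag{1.2}$$

Here $Z$ is an affine space, the maps $\pi,L_i,l_i$ are affine, and each $f_i$ is M-convex or L-convex. The *size* is the total number of variables of the $f_i$. The coefficients and the descriptions of the $f_i$ are unrestricted.

**Example 1.1** A linear inequality has size one: take $f_i=0$. Thus (1.2) includes linear extended formulations. □

**Example 1.2** Membership in a base polyhedron is expressed by its indicator function. Hence any intersection of polynomially many matroid polytopes has polynomial size, although a single matroid polytope may need exponentially many inequalities in every linear extended formulation [23]. Sums and convolutions of M- and L-convex functions are available through auxiliary variables. □

**Example 1.3** The inequality $\hat\rho(p)\le t$, where $\hat\rho$ is the Lovász extension of a submodular function, is an L-convex constraint. Such constraints can be exponentially more economical than base polyhedra and linear constraints together (Remark 2.1). □

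Let $V$ be a set of $n=2m$ vertices, and let $P_n$ be the perfect matching polytope of the complete graph on $V$.

**Theorem 1.1** *For every $c$ and all sufficiently large even $n$, the polytope $P_n$ has no discrete convex formulation of size at most $n^c$.*

A *mixed formulation* may in addition require an affine symmetric matrix $L_0(z)$ to be positive semidefinite. The order of this matrix is added to the size. The proof of the next theorem uses the main result of the preprint [20], quoted below as Theorem 6.2. Nothing else in the paper depends on that preprint.

**Theorem 1.2** *For every $c$ and all sufficiently large even $n$, the polytope $P_n$ has no mixed formulation of size at most $n^c$.*

Both theorems follow from a statement about the blossom inequalities [6]. Let $j(S,M)$ be the number of edges of a matching $M$ cut by $S\subseteq V$. For odd $|S|$ and perfect $M$, the blossom inequality has slack $j(S,M)-1$. We call the pair *tight* if $j(S,M)=1$. A *slack matrix of $f$* is a matrix

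$$A(S,M)=\ell_S(y^M),$$

where every $y^M$ lies in the epigraph of $f$ and every $\ell_S$ is affine and nonnegative on that epigraph. By duality, a formulation splits $j-1$ into one nonnegative matrix per constraint.

**Theorem 1.3** *Let $m$ be odd. Index rows by the $m$-subsets of $V$ and columns by the perfect matchings. Let $A\le j-1$ be a sum of slack matrices of M- and L-convex functions having at most $n^c$ variables in total. Then, for every odd $j\le m$, the mean of $A$ over the pairs with $j$ cut edges is $O(j^2/n)$. The implied constant depends only on $c$.*

For $c\ge4$ this order is attained by the matrix $j(j-1)/m$, which is a sum of fewer than $n^4$ nonnegative matrices of rank one.

The study of linear extended formulations goes back to Yannakakis [28]. Exponential lower bounds were proved by Fiorini et al. [11] for the cut polytope and by Rothvoss [24] for $P_n$. The preprint [20] proves one for semidefinite formulations of $P_n$. These results charge for every inequality or for the matrix order, so they do not apply to (1.2). Fekete–Firla–Spille [9] bound the number of matroids whose intersection is the set of matchings, without auxiliary variables. Fiorini–Pashkovich [12] treat projections of uncapacitated flow polytopes. A tangent-cone argument cannot settle our question, because the tangent cones of $P_n$ have small linear formulations [26], [27].

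Our proof extrapolates averages over $j=1,3,5,\dots$ to the impossible value $j=0$, in the spirit of Grigoriev's functional for the parity principle [14]. For the blossom slack the result is $-1$. We show that it is negligible for every discrete convex constraint. The passage to a random subproblem of constant size follows Chan–Lee–Raghavendra–Steurer [3], and the use of sunflowers follows Razborov [21]. The steps particular to our setting are a gluing theorem for exchanges, a reduction from functions to their cells, and the removal of the discrete convex part from a mixed formulation.

Section 2 collects the tools, and Section 3 proves the gluing theorem. Section 4 treats base polyhedra, and Section 5 treats functions. Section 6 proves Theorems 1.1–1.3. Two probabilistic lemmas are proved in the Appendix.

## 2 Preliminaries on Base Polyhedra and Random Cuts

Throughout, $n$ is large. Implied constants may depend on fixed parameters such as $c,e,d,D$, which we take to be positive integers. They never depend on the functions or matrices considered. Random choices are uniform. We write $(x)_a=x(x-1)\cdots(x-a+1)$.

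### 2.1 Base polyhedra

A base polyhedron is a set

$$B=\{x\in\mathbf R^U\mid x(X)\le\rho(X)\ (X\subseteq U),\ x(U)=\rho(U)\},$$

where $\rho:2^U\to\mathbf R\cup\{+\infty\}$ is submodular, $\rho(\emptyset)=0$ and $\rho(U)<+\infty$. We write $\chi_u$ for a unit vector.

A *base matrix of order $N$* is a matrix $A(S,M)=\ell_S(x^M)$, where the $x^M$ lie in a base polyhedron with $|U|\le N$ and the $\ell_S$ are affine and nonnegative on it. By the Farkas lemma, the same matrices arise if the base polyhedron is replaced by an affine image of one of its affine sections.

A product of base polyhedra is a base polyhedron. Both $\mathbf R^a$ and $\mathbf R^a_+$ are projections of base polyhedra in $a+1$ variables. Consequently:

- a nonnegative matrix of rank one is a base matrix of order 2;
- a cell of an M- or L-convex function of $N$ variables gives base matrices of order $N^2+2$.

The following lemma is a capacitated form of the exchange decomposition in [17, Remark 4.5]. The inequality in its proof is also used in [5].

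**Lemma 2.1** *For $x,y\in B$ there are $\varphi(u,v)\ge0$ such that*
$$y-x=\sum_{u\ne v}\varphi(u,v)(\chi_v-\chi_u),\qquad x+\varphi(u,v)(\chi_v-\chi_u)\in B\quad(u\ne v).$$

(Proof) The function $g(X)=\rho(X)-x(X)$ is nonnegative and submodular. Hence it is subadditive under both union and intersection. The largest feasible step from $x$ along $\chi_v-\chi_u$ is
$$\bar c(u,v)=\min\{g(X)\mid v\in X,\ u\notin X\}.$$
Let $X_{uv}$ attain this minimum. A nonempty proper subset $X$ equals $\bigcup_{v\in X}\bigcap_{u\notin X}X_{uv}$. Therefore
$$(y-x)(X)\le g(X)\le\sum_{u\notin X,\,v\in X}\bar c(u,v).$$
This is the cut condition for a flow $0\le\varphi\le\bar c$ with net inflow $y-x$. □

**Remark 2.1** By Lemma 2.1, every tangent cone of a projected section of $B$ has a linear formulation with $|U|^2$ inequalities. Now let $\rho$ define a base polytope of exponential extension complexity [23], and intersect the epigraph of $\hat\rho$ with a box around the origin. The tangent cone at the origin is, up to signs, dual to the cone over that base polytope. It therefore has exponential extension complexity. This proves the assertion of Example 1.3. □

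We also use a standard fact. A matrix of rank $R$ can be written as

$$A(S,M)=\sum_{i=1}^R a_i(S)\,b_i(M),\qquad |b_i|\le1, \tag{2.1}$$

where the $a_i$ are columns of $A$. It suffices to choose $R$ columns of maximum volume and apply Cramer's rule.

### 2.2 Profiles

A *pattern* of width $w$ prescribes, for each of $w$ given vertices, whether it belongs to $S$. A function of $S$ has *degree less than $d$* if it is a linear combination of indicators of patterns of width less than $d$.

Let $s$ be odd and let $a$ be a function on the $s$-subsets of $V$. The *profile of $a$ at $M$* maps $j$ to the mean of $a(S)$ over the sets with $j(S,M)=j$. Consider a pattern on whole edges of $M$ that puts $\alpha$ edges inside $S$, puts $\beta$ edges outside, and cuts $\gamma$ edges. Its profile is

$$\frac{2^{-\gamma}\,(j)_\gamma\,\bigl(\frac{s-j}2\bigr)_\alpha\,\bigl(\frac{n-s-j}2\bigr)_\beta}{(m)_{\alpha+\beta+\gamma}}. \tag{2.2}$$

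Thus a function of degree less than $d$ has a polynomial profile of degree less than $d$. If a pattern cuts an edge of $M$, its polynomial vanishes at $j=0$.

For a function $\phi$ of $j$, let $\Psi_D(\phi)$ be the value at $0$ of the polynomial of degree at most $D$ that interpolates $\phi$ at $1,3,\dots,2D+1$. This is a linear combination of those values with coefficients depending only on $D$. Define the seminorm

$$\Delta_D(A)=\mathbf E_M\bigl|\Psi_D\bigl(\text{profile of }A(\cdot,M)\text{ at }M\bigr)\bigr|.$$

Note that $\Delta_D(j-1)=1$.

### 2.3 Averaging and clean families

For a function $a$ on the $s$-sets, let $\|a\|$ be its root mean square. Let $a^{<d}$ be its orthogonal projection onto the functions of degree less than $d$, and put $a^{\ge d}=a-a^{<d}$.

**Lemma 2.2** *Let $|s-m|=O(1)$. Let $\mathcal X$ be a random family of $s$-sets whose law is invariant under permutations of $V$. Suppose that every realization has at least $2^m/\Lambda$ members, and admits a perfect matching such that any two members differ by a union of its edges. Then the mean of $a^{\ge d}$ over $\mathcal X$ has root mean square*
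$$O\bigl((\Lambda n)^{1/2}n^{-d/4}\bigr)\,\|a\|.$$

(Proof) See Appendix A.1. □

For example, let $s=m$ be odd. Let $\mathcal X$ consist of the sets that cut exactly a given random set of $j$ edges of a random $M$. We may take $\Lambda=n$. Hence, uniformly in odd $j\le m$,

$$\mathbf E_M\bigl|(\text{profile of }a^{\ge d}\text{ at }M)(j)\bigr|=O(n^{1-d/4})\|a\|. \tag{2.3}$$

A family $\mathcal A$ of $m$-sets is *$(w,e')$-clean* if, for every pattern of width at most $w$, the members satisfying it form either an empty family or a family of density at least $n^{-e'}$ among all $m$-sets.

**Lemma 2.3** *(1) Given at most $n^c$ families of $m$-sets, there is a family $\mathcal G$ of density at least $1-n^{-e}$ whose intersection with each of them is $(w,e')$-clean, where $e'=c+e+w+1$.*

*(2) If $\mathcal A$ is $(w,e')$-clean, there is $R\subseteq V$ with $|R|=O(\log^w n)$ and the following property. A pattern of width at most $w$ is satisfied by some member of $\mathcal A$ whenever its restriction to $R$ is.*

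(Proof) (1) Start with all $m$-sets. Whenever a family and a pattern violate cleanness, delete the members of that family satisfying that pattern. Each of the at most $n^{c+w+1}$ combinations is used at most once.

(2) Call a pattern of width at most $w$ *forbidden* if no member of $\mathcal A$ satisfies it. Let $R$ be the union of the domains of the minimal forbidden patterns.

Suppose that $q\ge2$ of these patterns have distinct domains of equal size forming a sunflower, and that they agree on its kernel. By minimality, the pattern on the kernel is not forbidden. Every member of $\mathcal A$ satisfying it violates the patterns on all $q$ disjoint petals. Comparing with the uniform distribution on all subsets of $V$ gives
$$n^{-e'}\le(n+1)(1-2^{-w})^q.$$
So $q=O(\log n)$. A kernel carries at most $2^w$ patterns. The Erdős–Rado lemma [8] therefore bounds the number of domains by $O(\log^w n)$. □

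**Lemma 2.4** *For every $e$ there is $h$ such that the following holds for every $e'$. Let $m$ be odd and let $\mathcal A$ be $(2h+6,e')$-clean. Then all but a fraction $O(n^{-e})$ of the perfect matchings $M$ have this property:*

**(REG)** *Let $H_0\subseteq M$ have at most three edges, and let $\tau$ be a pattern on their vertices that cuts exactly one of them. Suppose that for each $H\subseteq M\setminus H_0$ with $|H|\le h$, some member of $\mathcal A$ satisfies $\tau$ and cuts no edge of $H$. Then $\mathcal A$ contains at least a fraction $n^{-e'-1}$ of the $m$-sets that satisfy $\tau$ and cut no edge of $M\setminus H_0$.*

(Proof) See Appendix A.2. □

## 3 A Gluing Theorem for Exchanges

Let $C$ be a set of even size $k>2r$. We identify subsets of $C$ with 0–1 assignments to variables indexed by $C$. Let $U$ be a finite set, and let $\mathcal J$ be the set of maps $2^C\to U$ that depend on at most $r$ variables. Let $\mathbf R\mathcal J$ be the vector space with basis $\mathcal J$.

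For a perfect matching $M$ of $C$, put
$$\mathcal T(M)=\{T\subseteq C\mid j(T,M)\le1\}.$$
Let $I(M)\subseteq\mathbf R\mathcal J$ be spanned by the formal differences $f-g$ such that $f$ and $g$ agree on $\mathcal T(M)$. Define $I(M,M')$ in the same way from $\mathcal T(M)\cap\mathcal T(M')$. A *switch* replaces two edges $ab,cd$ by $ac,bd$.

**Theorem 3.1** *Suppose that vectors $y^M\in\mathbf R\mathcal J$ satisfy $y^M-y^{M'}\in I(M,M')$ whenever $M$ and $M'$ differ by a switch. Then there is $\xi\in\mathbf R\mathcal J$ with $y^M-\xi\in I(M)$ for all $M$.*

(Proof) Order $\mathcal J$ totally so that maps with fewer essential variables come first. Call $f$ *$M$-minimal* if no smaller map agrees with it on $\mathcal T(M)$. Define *$(M,M')$-minimal* likewise, using $\mathcal T(M)\cap\mathcal T(M')$. The second property implies both $M$- and $M'$-minimality. Fix $f$, and let $R$ be its set of essential variables. Since $k>2r$, every perfect matching has an edge disjoint from $R$.

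Claim 1: Let $f$ be $M$-minimal. Let $M'$ arise by replacing $ab,cd$ with $ac,bd$, where $a,b\in R$ and $c,d\notin R$. Then $f$ is $(M,M')$-minimal.

Suppose that $g<f$ agrees with $f$ on $\mathcal T(M)\cap\mathcal T(M')$. For $t\in\{a,b\}$, let $g_t$ be obtained from $g$ by substituting the variable $t$ for both $c$ and $d$. This substitution maps $\mathcal T(M)$ into $\mathcal T(M)\cap\mathcal T(M')$ and does not affect $f$. Hence $g_t=f$ on $\mathcal T(M)$.

The map $g_t$ has no more essential variables than $g$. By the minimality of $f$, it has exactly as many, and $g_t\ne g$. So $g$ depends on exactly one of $c,d$ and does not depend on $t$. This holds for both choices of $t$, and thus $g_a$ does not depend on $b$.

Substituting $a$ for $b$ maps $\mathcal T(M)$ into itself and does not affect $g_a$. Therefore $f$ agrees on $\mathcal T(M)$ with the map obtained from $f$ by this substitution. That map has fewer essential variables, a contradiction.

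Claim 2: Suppose that neither $M$ nor $M'$ has an edge inside $R$, and that they differ by a switch involving at most one vertex of $R$. Then $f$ is $(M,M')$-minimal.

Each component of $M\cup M'$ contains at most one vertex of $R$. So every assignment on $R$ extends to a set that cuts no edge of $M\cup M'$. This set, and every set obtained from it by changing one variable, lies in $\mathcal T(M)\cap\mathcal T(M')$. A map $g$ agreeing with $f$ there must depend on all of $R$. If also $g\le f$, then $g$ depends on nothing else, and so $g=f$.

Claim 3: The matchings $M$ for which $f$ is $M$-minimal are connected by switches $(M,M')$ for which $f$ is $(M,M')$-minimal.

By Claim 1 we can remove the edges inside $R$ one at a time. The permutations of $C\setminus R$ act transitively on the matchings with no edge inside $R$. Consider a transposition of $u,v\notin R$. If one of $u,v$ lies on an edge disjoint from $R$, the transposition either does nothing or is a switch as in Claim 2. Otherwise take a vertex $z$ on such an edge, and apply $(u\,z)$, $(u\,v)$, $(v\,z)$ in turn. Each step is covered by Claim 2, and together they exchange the partners of $u$ and $v$. This proves Claim 3.

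We now use induction on the largest map $f$ occurring in any $y^M$. Changing $y^M$ by an element of $I(M)$ preserves the hypothesis, since $I(M)\subseteq I(M,M')$. We may thus assume that $f$ occurs in $y^M$ only if $f$ is $M$-minimal.

For a vector in $I(M,M')$, the coefficients sum to zero on each class of maps agreeing on $\mathcal T(M)\cap\mathcal T(M')$. If $f$ is $(M,M')$-minimal, no other member of its class occurs in $y^M$ or $y^{M'}$. So $f$ has the same coefficient in both. By Claim 3, it has one coefficient $\xi(f)$ in all $y^M$ for which it is $M$-minimal.

Subtract $\xi(f)f$ from every $y^M$. Where $f$ is not $M$-minimal, replace it by a smaller map agreeing with it on $\mathcal T(M)$. This eliminates $f$ and completes the induction. □

## 4 M-convex Sets

**Theorem 4.1** *For all $c,e$ there is $D_0$ such that the following holds for each $D\ge D_0$. Let $s$ be odd with $n/4\le s\le3n/4$. Let $A$ be a base matrix of order $n^c$ whose rows are the $s$-sets. If $A$ has entries at most $n^c$ and vanishes on tight pairs, then $\Delta_D(A)=O(n^{-e})$.*

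It suffices to treat the case in which $s=m$ is odd. To see this, choose $n_1\equiv2\pmod 4$ with $n/2-4\le n_1\le n/2$. Given $M$, let $V_1$ be the union of $n_1/2$ random edges. Let $S\setminus V_1$ be a random union of other edges, of total size $s-n_1/2$. Fixing $V_1$, $S\setminus V_1$ and the edges outside $V_1$ gives a submatrix of the required kind on $V_1$. By symmetry, each profile of $A$ is the average of the profiles of these submatrices. The triangle inequality then gives the reduction.

### 4.1 Normalization

The vectors representing $A$ may have entries of very different magnitudes. We first separate the scales.

**Lemma 4.2** *Let $A$ be a base matrix of order $N$, with entries at most $N$, that vanishes on tight pairs. Then*
$$A(S,M)=b(S)+\langle p^S,x^M\rangle,\qquad x^M\in[-1,1]^U,\quad p^S\in[0,N^7]^U,\quad |U|\le N^3,$$
*with the following property:*

**(EXC)** *For all $M,M'$, the vector $x^M-x^{M'}$ is a linear combination of vectors $\chi_u-\chi_v$ such that $p^S(u)=p^S(v)$ for every $S$ that is tight for both $M$ and $M'$.*

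(Proof) Write $A(S,M)=\ell_S(y^M)$, and let $q^S$ be the linear part of $\ell_S$. For each ordered pair $(M,M')$, take a flow $\varphi$ from $y^M$ to $y^{M'}$ as in Lemma 2.1. Each term $\varphi(u,v)(q^S(v)-q^S(u))$ is at least $-A(S,M)$, and the terms sum to $A(S,M')-A(S,M)$. Hence all terms have absolute value at most $N^3$. They all vanish if $S$ is tight for both matchings. So (EXC) holds for $y^M$ and $q^S$.

Let $\kappa(u,v)$ be the largest value of $\varphi(u,v)$ or $\varphi(v,u)$ in any of these flows. Then
$$\kappa(u,v)\,|q^S(u)-q^S(v)|\le N^3. \tag{4.1}$$
For a set $X$ of coordinates, let $\kappa(X)$ be the largest $\kappa(u,v)$ over the pairs separated by $X$, or zero if there are none. Put $X_\theta=\{u\mid q^S(u)>\theta\}$, and fix a matching $M_*$.

Let $U$ consist of the pairs $(\kappa,Y)$, where $\kappa$ is a positive value of $\kappa(\cdot,\cdot)$ and $Y$ is a component of the graph $\{uv\mid\kappa(u,v)>\kappa\}$. Define
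$$x^M(\kappa,Y)=\frac{(y^M-y^{M_*})(Y)}{N^2\kappa},\qquad p^S(\kappa,Y)=N^2\kappa\cdot\bigl|\{\theta\mid\kappa(X_\theta)=\kappa,\ Y\subseteq X_\theta\}\bigr|,$$
where $|\cdot|$ is Lebesgue measure. Every arc entering or leaving $Y$ carries at most $\kappa$, so $|x^M(\kappa,Y)|\le1$. By (4.1) the measure is at most $N^5/\kappa$.

A set $X$ with $\kappa(X)=\kappa$ is a union of components $Y$. If $\kappa(X)=0$, then $(y^M-y^{M_*})(X)=0$. Therefore
$$\langle p^S,x^M\rangle=\int(y^M-y^{M_*})(X_\theta)\,d\theta=A(S,M)-A(S,M_*).$$
Finally, if $q^S(u)=q^S(v)$, then for each $\kappa$ the components containing $u$ and $v$ have the same value of $p^S$. Thus (EXC) is inherited. □

After increasing $c$, we assume this representation with $|U|\le n^c$ and $p^S\le n^c$.

### 4.2 Random restriction

Put $e_1=e+2c$, and take $h$ from Lemma 2.4 for the exponent $e_1+2c$. Define
$$r_0=3(e_1+2c),\qquad w=\max(2r_0,\,2h+6),\qquad r_1=2(e_1+2c)+1,$$
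$$r=4^{r_1},\qquad d=4(e+3c+1),\qquad D_0=2r+d.$$
Fix $D\ge D_0$ and put $k=4D+2$.

By Lemma 2.3 there is a family $\mathcal G$ of density at least $1-n^{-e_1}$ such that all the families
$$\mathcal A_{uv}=\{S\in\mathcal G\mid p^S(u)\ne p^S(v)\}$$
are $(w,e')$-clean for a constant $e'$. Let $R_{uv}$ be the corresponding sets of Lemma 2.3(2).

An *environment* is chosen at random in three steps.

1. Choose $W\subseteq V$ of a fixed size $\sqrt n+O(1)$ congruent to 2 modulo 4. Choose a perfect matching $M_0$ of $V\setminus W$.
2. Choose a $k$-set $C\subseteq W$, and a set $T_0$ consisting of half of $W\setminus C$.
3. Choose a perfect matching $M_1$ of $W\setminus C$ that is not cut by $T_0$.

For a perfect matching $M$ of $C$, put $\hat M=M\cup M_0\cup M_1$. If $M$ is random, then $\hat M$ is uniform by symmetry.

Let $Y_{uv}$ consist of the vertices of $R_{uv}$ that lie in $W$ or have their $M_0$-partner in $R_{uv}$. Given $a$ vertices and $b$ further disjoint pairs, the probability that the vertices lie in $W$ and the pairs lie in $M_0$ is $O(n^{-(a+2b)/2})$. Since $|R_{uv}|$ is polylogarithmic, we have $|Y_{uv}|>r_0$ with probability $O(n^{-r_0/3})$. So, except with probability $O(n^{-e_1})$:

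**(E1)** $|Y_{uv}|\le r_0$ for all $u,v$.

For $T\subseteq W$, let $X(T)$ be the family of all $S\subseteq V$, of any size, that satisfy $S\cap W=T$ and cut no edge of $M_0$. Write $u\equiv_Tv$ if no member of $\mathcal A_{uv}$ agrees on $Y_{uv}$ with a member of $X(T)$. By definition,

$$u\equiv_Tv,\quad S\in X(T)\cap\mathcal G\quad\Longrightarrow\quad p^S(u)=p^S(v). \tag{4.2}$$

**Lemma 4.3** *If $u\not\equiv_Tv$ and $|Y|\le w$, then some member of $\mathcal A_{uv}$ agrees on $Y$ with a member of $X(T)$. Under* (E1), *$\equiv_T$ is an equivalence relation.*

(Proof) Let $S\in\mathcal A_{uv}$ agree on $Y_{uv}$ with a member of $X(T)$. The other vertices of $R_{uv}$ lie outside $W$ and have partners outside $R_{uv}$. So some $S'\in X(T)$ agrees with $S$ on all of $R_{uv}$. Apply Lemma 2.3(2) to the pattern of $S'$ on $Y$.

Reflexivity and symmetry are clear. If $u\not\equiv_Tv$, apply the first assertion with $Y=Y_{uz}\cup Y_{zv}$. Since $\mathcal A_{uv}\subseteq\mathcal A_{uz}\cup\mathcal A_{zv}$, we get $u\not\equiv_Tz$ or $z\not\equiv_Tv$. □

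Order $U$. For $T\subseteq C$, let $\lambda_u(T)$ be the least element equivalent to $u$ under $\equiv_{T\cup T_0}$.

We use Håstad's switching lemma [15] in the form of [2]. Take a disjunctive normal form of width $r_0$ in $b$ variables. Leave $k\le b/7$ random variables free, and give the others random values. Then the restricted function has a decision tree of depth at most $r_1$, except with probability at most $(7r_0k/b)^{r_1}$.

Condition on $W$ and $M_0$ satisfying (E1). For each $u,v$, the event that $u$ is equivalent to some element at most $v$ is a disjunctive normal form of width $r_0$ on $W$. Step 2 is a random restriction conditioned on being balanced, and this conditioning costs a factor $O(\sqrt n)$. So all these events have decision trees of depth $r_1$ on $C$, except with probability $O(n^{2c+1/2-r_1/2})=O(n^{-e_1})$.

For fixed $u$ these events are nested, and their probabilities are multiples of $2^{-r_1}$. Hence there are at most $2^{r_1}$ distinct nonempty ones. Each depends on at most $2^{r_1}$ variables. Thus:

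**(E2)** Each map $\lambda_u:2^C\to U$ depends on at most $r$ variables.

There are $O(1)$ perfect matchings of $C$. By Lemma 2.4, except with probability $O(n^{-e_1})$:

**(E3)** Every $\hat M$ satisfies (REG) for every $\mathcal A_{uv}$.

**Lemma 4.4** *Under* (E1)–(E3), *the vectors $y^M=\sum_u x^{\hat M}(u)\,\lambda_u\in\mathbf R\mathcal J$ satisfy the hypothesis of Theorem 3.1.*

(Proof) Let $M,M'$ differ by a switch. Suppose that $p^S(u)=p^S(v)$ for all $S$ tight for both $\hat M$ and $\hat M'$. By (EXC), it suffices to show that $\lambda_u=\lambda_v$ on $\mathcal T(M)\cap\mathcal T(M')$. By parity, a set $T$ in this intersection cuts one edge of each matching or no edge of either.

In the first case, suppose that $u\not\equiv_{T\cup T_0}v$. Let $H_0\subseteq M$ consist of the two switched edges and the cut edge. Let $\tau$ be the pattern of $T$ on their vertices. Every member of $X(T\cup T_0)$ satisfies $\tau$ and cuts no edge of $\hat M\setminus H_0$. So Lemma 4.3 verifies the hypothesis of (REG). We obtain $S\in\mathcal A_{uv}$ that satisfies $\tau$ and cuts no edge of $\hat M\setminus H_0$. This $S$ is tight for both $\hat M$ and $\hat M'$, a contradiction.

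In the second case, change one variable of $T$ on which neither $\lambda_u$ nor $\lambda_v$ depends. This is possible because $k>2r$, and it leads to the first case. □

### 4.3 Proof of Theorem 4.1

Let $T\subseteq C$ have size $k/2$. A bar denotes the mean over the $m$-sets in $X(T\cup T_0)$. Let $\eta(T)$ be the fraction of these sets outside $\mathcal G$.

Regard $p^S(v)$ as a function of the trace of $S$ on $(V\setminus W)\cup C$, with the rest of $S$ fixed to $T_0$. Let $Q_v(T)$ be the mean of the part of this function of degree less than $d$. Then $Q_v$ has degree less than $d$ in $T$. Put
$$\varepsilon=\sum_T\Bigl(n^{2c}\eta(T)+n^c\sum_v|\bar p^{\,T}(v)-Q_v(T)|\Bigr).$$
Given $W\setminus C$ and $T_0$, the pair $(C,M_0)$ is uniform on the remaining vertices. Lemma 2.2 applies there with $\Lambda=O(n)$. Hence
$$\mathbf E\,\varepsilon=O(n^{2c-e_1}+n^{3c+1-d/4})=O(n^{-e}).$$

Assume (E1)–(E3). Define a linear map on $\mathbf R\mathcal J$ by $\operatorname{ev}(f)(T)=Q_{f(T)}(T)$. By (4.2),
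$$|\bar A(T,\hat M)-\bar b(T)-\operatorname{ev}(y^M)(T)|\le\varepsilon.$$
Take $\xi$ from Theorem 3.1 and put $G_M=\operatorname{ev}(y^M-\xi)$.

Suppose that $f,g\in\mathcal J$ agree on $\mathcal T(M)$. A pattern on their essential variables on which they differ must cut at least two edges of $M$, since any other pattern extends to a member of $\mathcal T(M)$. Hence $G_M$ is a linear combination of patterns of width at most $2r+d$, each cutting at least two edges of $M$.

We have shown that $\bar A(T,\hat M)-G_M(T)$ is within $\varepsilon$ of a function of $T$ alone. Each $T$ is tight for some $M$, and for that $M$ both terms vanish. Consequently
$$|\bar A(T,\hat M)-G_M(T)|\le2\varepsilon\qquad\text{for all }T,M.$$
By (2.2), $\Psi_D$ annihilates the profile of $G_M$ at $M$. Its value on the profile of $\bar A(\cdot,\hat M)$ at $M$ is therefore $O(\varepsilon)$. If one of (E1)–(E3) fails, this value is $O(n^c)$.

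By symmetry, the profile of a column of $A$ is the conditional expectation of these profiles given $\hat M$. Thus $\Delta_D(A)=O(n^{-e}+n^{c-e_1})=O(n^{-e})$. □

# Part II: Functions

## 5 M-convex and L-convex Functions

The epigraph of a function is not covered by Theorem 4.1, but its cells are. We pass to a cell by choosing a second blossom inequality and restricting to the matchings that are tight for it.

**Theorem 5.1** *For all $c,e$ there is $D_0$ such that the following holds for each $D\ge D_0$. Let $m$ be odd, and let $f$ be an M- or L-convex function of at most $n^c$ variables. Let $A$ be a slack matrix of $f$ whose rows are the $m$-sets. If $A$ has entries at most $n$ and vanishes on tight pairs, then $\Delta_D(A)=O(n^{-e})$.*

(Proof) We take $D_0$ large enough for each application of Theorem 4.1 below, and at least the constant $d$ chosen below.

*Reducing the rows.* The coefficient of the epigraph variable in $\ell_S$ is nonnegative. The rows where it is zero form a base matrix of order $n^{2c}+2$, through the effective domain of $f$. Theorem 4.1 bounds their contribution.

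Take $h$ from Lemma 2.4 for the exponent $e+1$. By Lemma 2.3, the remaining rows form a $(2h+6,e')$-clean family $\mathcal S$ after a family of density at most $n^{-e-1}$ is discarded. The discarded rows contribute $O(n^{-e})$. So we may assume that $\ell_S=0$ for $S\notin\mathcal S$.

For $S_0\in\mathcal S$, the zero set of $\ell_{S_0}$ in the epigraph is the graph of an affine function over a cell. It contains $y^M$ whenever $M$ is tight for $S_0$. Hence:

**(CELL)** For $S_0\in\mathcal S$, the columns tight for $S_0$ form a base matrix of order $n^{2c}+2$.

Write $A=\sum_i a_ib_i$ as in (2.1), with at most $n^c+2$ terms. Each $a_i$ is nonnegative, at most $n$, and supported on $\mathcal S$.

*Reducing the columns.* Let $\theta(M)$ be the fraction of the sets tight for $M$ that lie in $\mathcal S$. Restrict each $b_i$ to the columns with $\theta(M)=0$, and split it into positive and negative parts. This expresses the corresponding part of $A$ as a signed sum of $O(n^c)$ nonnegative rank-one matrices that vanish on tight pairs. By Theorem 4.1 with exponent $e+c$, these columns contribute $O(n^{-e})$.

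Suppose that $M$ satisfies (REG) for $\mathcal S$ and that some $S\in\mathcal S$ is tight for $M$. Apply (REG) to the pattern of $S$ on its cut edge. A fraction $1/n$ of the tight sets satisfy that pattern, so $\theta(M)\ge n^{-e'-2}$. The columns violating (REG) contribute $O(n^{-e})$.

Let $\psi(M)$ be the value of $\Psi_D$ on the profile of column $M$, and put $e_1=e+e'+2$. It remains to prove

$$\mathbf E_M\,\theta(M)\,|\psi(M)|=O(n^{-e_1}). \tag{5.1}$$

*Passing to a cell.* Put $d=4(e_1+c+2)$ and $\tilde A=\sum_i a_i^{<d}b_i$. A tilde marks quantities formed from $\tilde A$ in place of $A$. By (2.3),
$$\mathbf E|\psi-\tilde\psi|=O(n^{-e_1}). \tag{5.2}$$

Choose $M$, and then a set $S_0$ tight for $M$. Let $M_1$ consist of the $m_1=(m-1)/2$ edges inside $S_0$, with vertex set $V_1$. Let $M_2$ consist of the other $m_2$ edges. Fix odd integers
$$s_l=m_1+l\sqrt n+O(1)\qquad(l=0,\dots,d-1).$$
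For each $j$, take the mean of $A(S,M)$ over the $m$-sets with $|S\cap V_1|=s_l$ that cut $j$ edges of $M_1$ and no edge of $M_2$. Let $\psi_l$ be the value of $\Psi_D$ on this function of $j$.

Condition on $S_0\in\mathcal S$, on $M_2$ and on $S\setminus V_1$. Then $M_1$ is a uniform perfect matching of $V_1$, and every choice of it keeps $M$ tight for $S_0$. By (CELL) and Theorem 4.1 on $V_1$,
$$\mathbf E\bigl[\mathbf 1_{S_0\in\mathcal S}\,|\psi_l|\bigr]=O(n^{-e_1}). \tag{5.3}$$
When the $j\le2D+1$ cut edges are specified, the mean defining $\psi_l$ runs over
$$2^j\binom{m_1-j}{(s_l-j)/2}\binom{m_2}{(m-s_l)/2}=\Omega(2^m/n)$$
sets. Lemma 2.2 therefore gives
$$\mathbf E|\psi_l-\tilde\psi_l|=O(n^{-e_1}). \tag{5.4}$$
Now (5.1) follows from (5.2)–(5.4) and the bound
$$|\tilde\psi|=O\bigl(\max_l|\tilde\psi_l|\bigr), \tag{5.5}$$
which we prove for all $M$ and $S_0$.

*Proof of (5.5).* Expand $\tilde A(\cdot,M)$ into patterns on fewer than $d$ whole edges of $M$. A pattern that cuts an edge contributes nothing to $\tilde\psi$ or to $\tilde\psi_l$. Consider any other pattern, with $\alpha_a$ edges of $M_a$ inside and $\beta_a$ outside $(a=1,2)$. Put
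$$P_t(i)=\frac{(i)_{\alpha_1}(m_1-i)_{\beta_1}}{(m_1)_{\alpha_1+\beta_1}}\cdot\frac{(t-i)_{\alpha_2}(m_2-t+i)_{\beta_2}}{(m_2)_{\alpha_2+\beta_2}}.$$
By (2.2), its contribution to $\tilde\psi_l$ is $P_{m/2}(s_l/2)$.

Define a linear functional on polynomials in $i$ of degree less than $d$ by
$$\mathcal L_t\bigl((i)_a\bigr)=(m_1)_a(t)_a/(m)_a.$$
For an integer $0\le t\le m$, this is expectation over the number $i$ of edges of $M_1$ among $t$ random edges of $M$. Hence, with $\alpha=\alpha_1+\alpha_2$ and $\beta=\beta_1+\beta_2$,
$$\mathcal L_t(P_t)=(t)_\alpha(m-t)_\beta/(m)_{\alpha+\beta}.$$
Both sides are polynomials in $t$ of bounded degree, so the identity also holds at $t=m/2$. There the right side is the contribution of the pattern to $\tilde\psi$.

Summing over patterns gives a polynomial $P$ of degree less than $d$ with $\tilde\psi_l=P(s_l/2)$ and $\tilde\psi=\mathcal L_{m/2}(P)$. In the variable $(i-m_1/2)/\sqrt n$, the nodes are $l/2+o(1)$. So the coefficients of $P$ in this variable are $O(\max_l|\tilde\psi_l|)$. For integers $t=m/2+O(1)$, this variable is a normalized hypergeometric variable with bounded moments. Thus $\mathcal L_t(P)=O(\max_l|\tilde\psi_l|)$ for these $t$. Since $\mathcal L_t(P)$ has degree less than $d$ in $t$, interpolation gives the same bound at $t=m/2$. □

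## 6 Lower Bounds for Formulations

### 6.1 Discrete convex formulations

**Proof of Theorem 1.3.** Every summand of $A$ lies between $0$ and $j-1$. So it has entries at most $n$ and vanishes on tight pairs. Theorem 5.1 with $e=c+1$ gives $\Delta_D(A)=O(1/n)$ for all large $D$.

Let $\phi(j)$ be the mean in question. The rank of $A$ is at most $3n^c$. By (2.1)–(2.3) with $d=4(c+3)$, there is a polynomial $\beta(j)=\sum_{i<d}\beta_ij^i$ such that
$$|\phi(j)-\beta(j)|=O(1/n)\qquad(j\le m\text{ odd}).$$
Taking $D\ge d$ gives $\beta(0)=\Psi_D(\beta)=O(1/n)$. Also $\beta(1)=O(1/n)$, because $\phi(1)=0$.

We have $|\beta(j)|\le n$ at all odd $j\le m$. Interpolation at $d$ nodes spaced $\Theta(n)$ apart gives $\beta_i=O(n^{1-i})$. So the terms of degree at least two sum to $O(j^2/n)$. The values at $0$ and $1$ then give $\beta_0,\beta_1=O(1/n)$. □

We next recall the factorization argument of [28], [13]. Since $P_{n-2}$ is isomorphic to a face of $P_n$, and equations are free, we may assume that $m$ is odd.

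Given a mixed formulation, replace the semidefinite cone by its smallest face containing all feasible values of $L_0$. This face is a semidefinite cone of no larger order, and some feasible value lies in its relative interior. The remaining constraints are polyhedral, so strong duality holds with dual attainment [22, Theorem 20.1].

Apply duality to the blossom inequality of each $m$-set $S$, and evaluate at a chosen preimage of each perfect matching $M$. We obtain

$$j(S,M)-1=\operatorname{tr}(F_SG_M)+A(S,M). \tag{6.1}$$

Here $F_S$ and $G_M$ are positive semidefinite, and $A$ is a sum of slack matrices of the $f_i$. There is no constant term, because every $S$ is tight for some $M$.

**Proof of Theorem 1.1.** Without a semidefinite constraint, (6.1) reads $A=j-1$. The mean of $A$ at $j=3$ is then $2$, contrary to Theorem 1.3. □

In particular, matching has no compact linear reduction to the M-convex programs of [17].

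**Corollary 6.1** *Let $f:\mathbf Z^N\to\mathbf Z\cup\{+\infty\}$ be M-convex in the sense of* [17], *let $B\subseteq\mathbf Z^N$ be an integral base set, and let $\pi$ be affine. Suppose that, for every real edge weighting $w$,*
$$\inf\{f(x)+\langle w,\pi(x)\rangle\mid x\in B\}$$
*equals the minimum weight of a perfect matching on $V$. Then $N\ge n^{\omega(1)}$.*

(Proof) Taking $w=0$ shows that the minimum of $f$ on $B$ is zero. Let $X$ be the set of minimizers. Scaling $w$ by large positive factors shows that $\pi(x)\in P_n$ for all $x\in B$ with $f(x)$ finite. Since $f$ is integer-valued, any point whose objective value exceeds the infimum by less than one lies in $X$. So $\pi(X)$ and $P_n$ have the same support function.

By [17, Theorems 5.1 and 4.10], $X$ is the intersection of two integral base sets. By the intersection theorem [7], its convex hull is the intersection of two base polyhedra. This gives a formulation of $P_n$ of size $2N$. □

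### 6.2 Mixed formulations

The *positive semidefinite rank* of a matrix is the least order of positive semidefinite matrices $F_S,G_M$ that represent its entries as $\operatorname{tr}(F_SG_M)$. It is subadditive, and it does not increase when rows are replaced by averages of rows.

**Theorem 6.2 ([20])** *Fix $0<\rho<1$. The matrix with entries $j(S,M)-1+\rho$, indexed by all odd vertex sets and all perfect matchings of the complete graph on $k$ vertices, has real positive semidefinite rank $2^{\Omega(k)}$ as the even number $k$ tends to infinity.*

This theorem concerns an exact matrix, while Theorem 1.3 concerns means. We bridge the gap on a subproblem of logarithmic size.

**Proof of Theorem 1.2.** Suppose that (6.1) comes from a formulation of size at most $n^c$. Fix a large constant $\kappa$, and take $k\equiv2\pmod4$ with $k=\kappa\log_2n+O(1)$.

Choose a random embedding of a fixed $k$-set $C$ into $V$, and a random perfect matching $M_0$ of the other vertices. For a $k/2$-set $T\subseteq C$ and a perfect matching $M$ of $C$, average (6.1) at the column $M\cup M_0$ over the $m$-sets $S$ with $S\cap C=T$ that cut no edge of $M_0$. Then average over $n$ independent choices of the embedding and $M_0$. This gives
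$$j(T,M)-1=\hat A_0(T,M)+\hat A(T,M).$$
The matrix $\hat A_0$ has positive semidefinite rank at most $n^{c+1}$. The matrix $\hat A$ has rank at most $3n^{c+1}$.

Each entry of $\hat A$ is the average of $n$ independent variables in $[0,k]$. By Theorem 1.3, their expectation is $O(k^2/n)$. There are at most $2^kk!$ entries. Hoeffding's inequality shows that all of them are at most $n^{-1/3}$, with probability $1-o(1)$.

Factor $A$ as in (2.1), replace each $a_i$ by $a_i^{<d}$, and carry out the same averaging. Call the result $E_1$, and put $E_2=\hat A-E_1$. The columns of $E_1$ have degree less than $d$ in $T$, so its rank is at most $(k+1)^d$. Lemma 2.2 with $\Lambda=2^kn$ gives
$$\mathbf E\max|E_2|=O(4^kn^{c+2-d/4}).$$
For a large constant $d$ depending on $c$ and $\kappa$, we get $\max|E_2|\le n^{-c-2}$ with probability $1-o(1)$. Fix a choice satisfying both bounds. Then $E_1$ and $E_2$ have rank $O(n^{c+1})$. For each of them, the product of the rank and the largest absolute entry is $o(1)$.

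Let $E$ have rank $R$ and entries of absolute value at most $\varepsilon$. By (2.1) and the identity
$$\varepsilon+ab=\tfrac12(\varepsilon+a)(1+b)+\tfrac12(\varepsilon-a)(1-b),$$
the matrix with entries $E+R\varepsilon$ is a sum of $2R$ nonnegative matrices of rank one. Apply this to $E_1$ and $E_2$. It follows that $\hat A+\frac12$ is a sum of $O(n^{c+1})$ such matrices. So $j(T,M)-\frac12$ has positive semidefinite rank $O(n^{c+1})$.

This matrix contains the matrix of Theorem 6.2 on $k/2-1$ vertices, with $\rho=\frac12$. Indeed, fix a perfect matching of the other $k/2+1$ vertices, and pad each odd set to size $k/2$ with whole edges of it. Its positive semidefinite rank is therefore at least $n^{\gamma\kappa}$, for an absolute constant $\gamma>0$. Choosing $\kappa>(c+1)/\gamma$ gives a contradiction. □

## 7 Concluding Remarks

**Remark 7.1** Theorems 1.1 and 1.2 also cover the convex extensions of the functions of [17] with unbounded domains. Choose a preimage of each vertex of $P_n$. At these finitely many points, each function value is a finite convex combination of lattice values [17, Theorems 4.11 and 4.18]. Restrict each M-convex function to a large box, and each L-convex function to a large region $|p(u)-p(v)|\le R$ [17, Theorems 4.5 and 4.23]. The extensions become polyhedral. The feasible set shrinks but retains the chosen preimages. □

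**Remark 7.2** The polytope $P_n$ is a projection of a face of the traveling salesman polytope on $O(n)$ vertices [28]. Both lower bounds therefore hold for that polytope as well. □

**Remark 7.3** The bounds proved here are superpolynomial, whereas those for linear or semidefinite constraints alone are exponential. We do not prove an exponential bound for (1.2). The proof uses exact vanishing on tight pairs, so it does not cover approximate formulations. Nor does it cover constraints on perspective functions $t f(x/t)$ with variable $t$. □

## Appendix: Proofs of Lemmas 2.2 and 2.4

We use the following standard facts [10]. The space of functions on the $s$-subsets of $V$ is the orthogonal sum of pairwise nonisomorphic, absolutely irreducible modules $\mathcal H_i$ of the symmetric group, $0\le i\le\min(s,n-s)$. They satisfy
$$\dim\mathcal H_i=\binom ni-\binom n{i-1}.$$
The functions of degree less than $d$ form $\bigoplus_{i<d}\mathcal H_i$. The space $\mathcal H_i$ is spanned by the functions
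$$\zeta_t(S)=\prod_{l=1}^i\bigl(\mathbf 1_{a_l\in S}-\mathbf 1_{b_l\in S}\bigr),$$
where $t=(a_1,b_1,\dots,a_i,b_i)$ is a tuple of distinct vertices. The same expressions span an isomorphic module of functions on $2^V$.

### A.1 Proof of Lemma 2.2

We compare a trace with the multiplicities of eigenvalues, as in Sarnak–Xue [25].

Let $S,S'$ be independent random members of $\mathcal X$. Each is uniform among the $s$-sets. The symmetric transition matrix $\mathsf P$ from $S$ to $S'$ commutes with permutations. So it acts on $\mathcal H_i$ as a scalar $\mu_i$. The quantity to be bounded is $\langle a^{\ge d},\mathsf Pa^{\ge d}\rangle^{1/2}$.

The probability $q_l$ that $|S\setminus S'|=l$ is at most $\Lambda\binom ml2^{-m}$. For $l\le\min(s,n-s)$, cancelling factorials gives
$$\binom ml^2\le4^{|s-m|}\binom sl\binom{n-s}l.$$
Therefore
$$\sum_i\mu_i^2\dim\mathcal H_i=\operatorname{tr}\mathsf P^2=\binom ns\sum_l\frac{q_l^2}{\binom sl\binom{n-s}l}=O(n\Lambda^2).$$
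For $i\ge d$ we have $\dim\mathcal H_i\ge\binom nd/(n+1)$. Hence $|\mu_i|=O(\Lambda n^{1-d/2})$. □

### A.2 Proof of Lemma 2.4

**Lemma A.1** *For every $e$ there is $\delta>0$ with the following property. Let $s=m+O(1)$ be even. Let $\mathcal B$ be a family of perfect matchings of density at least $n^{-e}$ such that*
$$\varrho(H):=\frac{\Pr[M\in\mathcal B\mid H\subseteq M]}{\Pr[M\in\mathcal B]}\le n^{\delta|H|}$$
*for every matching $H$. For an $s$-set $S$, put*
$$g(S)=\frac{\Pr[M\in\mathcal B\mid j(S,M)=0]}{\Pr[M\in\mathcal B]}.$$
*Then $\Pr[g(S)<1/2]=O(n^{-b})$ for every fixed $b$.*

(Proof) Let $\phi=\mathbf 1_{\mathcal B}/\Pr[\mathcal B]$, so that $\|\phi\|\le n^{e/2}$. Let $\mathsf Ta(M)$ be the mean of $a$ over the $s$-sets cutting no edge of $M$. Then $g=\mathsf T^*\phi$, and $g$ has mean one. Lemma 2.2 gives
$$\|g^{\ge d}\|=O(n^{1+e/2-d/4}). \tag{A.1}$$
Put $d_0=2e+5$ and $\delta=1/(6d_0)$.

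First we show that, for a random matching $H$ with $i<d_0$ edges,
$$\mathbf E(\varrho(H)-1)^2=O(n^{-1/6}). \tag{A.2}$$
Let $Z(M)$ be the mean of $\operatorname{sgn}(\varrho(H)-1)$ over the $i$-subsets $H$ of $M$. Transposing two vertices changes $Z$ by $O(1/n)$. By concentration on the symmetric group [16], $|Z-\mathbf EZ|\le n^{-1/3}$ except with probability $\exp(-\Omega(n^{1/3}))$. Hence
$$\mathbf E|\varrho-1|=\mathbf E[\phi\,(Z-\mathbf EZ)]=O(n^{-1/3}).$$
Since $|\varrho-1|\le n^{1/6}$, this proves (A.2).

Next let $1\le i<d_0$, and let $t$ be a tuple of $i$ pairs. By symmetry, $\mathsf T\zeta_t(M)$ depends only on the edges of $M$ with both ends in $t$. If these edges cover neither $a_l$ nor $b_l$ for some $l$, then transposing $a_l$ and $b_l$ shows that the value is zero. By Möbius inversion,
$$\mathsf T\zeta_t(M)=\sum_Hc_H\mathbf 1_{H\subseteq M},$$
where $H$ ranges over the matchings inside $t$ with at least $i/2$ edges, and $c_H=O(1)$. Therefore
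$$\langle g,\zeta_t\rangle=\langle\phi-1,\mathsf T\zeta_t\rangle=\sum_Hc_H\Pr[H\subseteq M]\,(\varrho(H)-1).$$
Here $\Pr[H\subseteq M]=O(n^{-i/2})$. So (A.2) gives $\mathbf E_t\langle g,\zeta_t\rangle^2=O(n^{-i-1/6})$.

Let $g_i$ be the component of $g$ in $\mathcal H_i$. By Schur's lemma, the same expectation equals $\|g_i\|^2\|\zeta_t\|^2/\dim\mathcal H_i$. Since $\|\zeta_t\|^2\to2^{-i}$, we get $\|g_i\|^2=O(n^{-1/6})$. Together with (A.1) for $d=d_0$, this yields $\|g-1\|=O(n^{-1/12})$.

Finally fix large $d$ and $q$. Extend $g^{<d}-1$ to $2^V$ through the functions $\zeta_t$. On each irreducible module the two root mean square norms are proportional, and evaluating them on $\zeta_t$ shows that the ratio tends to one. So the extension has norm $O(n^{-1/12})$. By Bonami's inequality [19, Chapter 9], its $q$-norm is at most $(q-1)^{d/2}$ times this. The $s$-sets have density $\Omega(1/n)$ in $2^V$, and hence
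$$\Pr[|g^{<d}-1|>1/4]=O(n^{1-q/12}).$$
By (A.1), $\Pr[|g^{\ge d}|>1/4]=O(n^{2+e-d/2})$. Since $d$ and $q$ are arbitrary, the lemma follows. □

We now prove Lemma 2.4. The choice of a maximal link below is the usual passage to a spread family; compare [1].

Take $\delta$ from Lemma A.1 for the exponent $e+7$, and put $h=\lceil2(e+6)/\delta\rceil$. Fix $H_0$ and $\tau$, for which there are $O(n^6)$ choices. Let $\mathcal B$ be the family of completions of $H_0$ that satisfy the hypothesis of (REG) and violate its conclusion. It suffices to show that $\mathcal B$ has density at most $n^{-e-6}$ among all completions. Suppose that it does not.

Choose an inclusionwise maximal matching $H$ on the other vertices such that
$$\Pr[\mathcal B\mid H\subseteq M]\ge n^{\delta|H|/2}\Pr[\mathcal B].$$
Then $|H|\le h$. Let $\mathcal B'$ consist of the members of $\mathcal B$ containing $H$, restricted to the vertices outside $H_0\cup H$. By maximality, $\mathcal B'$ satisfies the assumptions of Lemma A.1 on these $n-O(1)$ vertices.

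Since $H$ lies in a member of $\mathcal B$, some member of $\mathcal A$ satisfies $\tau$ and cuts no edge of $H$. Let $\sigma$ be its pattern on the vertices of $H_0\cup H$. Let $\mathcal A'$ consist of the traces on the other vertices of the members of $\mathcal A$ satisfying $\sigma$. The pattern $\sigma$ selects an odd number of vertices, so these traces have even size. By cleanness, $\mathcal A'$ has density at least $n^{-e'}$.

By Lemma A.1, the mean of $\mathsf T\mathbf 1_{\mathcal A'}$ over $\mathcal B'$ is
$$\langle g,\mathbf 1_{\mathcal A'}\rangle\ge\tfrac12\bigl(n^{-e'}-\Pr[g<1/2]\bigr)\ge\tfrac14n^{-e'}.$$
Among the sets that satisfy $\tau$ and cut no edge of $M\setminus H_0$, a fraction $\Omega(1)$ satisfy $\sigma$. So some member of $\mathcal B$ satisfies the conclusion of (REG), a contradiction. □
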